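# Optimal Rates and Optimal Sparsity for Kernel Regression with Coefficient-based ℓ_q-regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study least-square regression over the span of the kernel sections at $m$ sample points, with an $\ell_q$-penalty on the coefficients, $0<q\le1$. The kernel has smoothness $s$ on a subset of $\mathbb R^d$. Under weaker hypotheses than those of Shi, Huang, Feng and Suykens (2019), we prove the rate $m^{-(d+2s)/(2d+2s)}$ for every $q$, with no loss in the exponent and no logarithmic factor. The rate holds on the whole level set of an efficiently computable starting point. For $q<1$, every local minimizer in that set has $O(m^{d/(2d+2s)})$ non-zero coefficients. Both orders are optimal in the worst case, so sparsity costs no accuracy. For targets with an $\ell_r$-summable kernel expansion and $s\ge d/2$, we find the exact worst-case rate for every pair $(q,r)$. It is minimax if and only if $q\le r$. For $r<1$, a non-convex penalty therefore beats the $\ell_1$-penalty by a power of $m$, however the latter is tuned.

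**Keywords:** Learning Theory, Kernel Regression, Non-convex Regularization, Sparsity, Minimax Rates, Empirical Covering Number

## 1. Introduction and Main Results

A kernel estimator built from $m$ observations may have $m$ terms. Penalizing the coefficients by an $\ell_q$-norm with $0<q\le1$ is a common way to remove most of them. For a general kernel, however, the known error bounds deteriorate quickly as $q$ falls below $1$. We show that this loss can be avoided, and that small values of $q$ can even improve the rate.

Let $X\subset\mathbb R^d$ be compact. After rescaling, we take $X\subset[0,1]^d$. The sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ is drawn independently from a Borel probability measure $\rho$ on $X\times[-M,M]$, where $M\ge1$. The marginal on $X$ is $\rho_X$, the norm of $L^2_{\rho_X}$ is $\|\cdot\|_\rho$, and the target is the *regression function* $f_\rho(x)=\mathbb E(y\mid x)$. For a continuous kernel $K:X\times X\to\mathbb R$, put $K_t=K(\cdot,t)$ and $f_{\mathbf c}=\sum_{i=1}^mc_iK_{x_i}$. The algorithm minimizes

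$$\mathscr T_{\gamma,q}(\mathbf c)=\mathscr E_{\mathbf z}(f_{\mathbf c})+\gamma\|\mathbf c\|_q^q,\qquad \mathscr E_{\mathbf z}(f)=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2, \tag{1}$$

over $\mathbf c\in\mathbb R^m$, where $\gamma>0$ and $\|\mathbf c\|_q^q=\sum_i|c_i|^q$. We write $\|\mathbf c\|_0$ for the number of non-zero coefficients and $\pi f=\max\{-M,\min\{f,M\}\}$ for the projection of $f$.

Let $L_Kg=\int K_t\,g(t)\,d\rho_X(t)$. The range of $L_K$ on $L^2_{\rho_X}$, with the norm $\|f\|_{\widetilde K}=\min\{\|g\|_\rho:f=L_Kg\}$, is the reproducing kernel Hilbert space $\mathscr H_{\widetilde K}$ of $\widetilde K(x,x')=\int K(x,t)K(x',t)\,d\rho_X(t)$.

The error analysis of such schemes goes back to Wu and Zhou (2008). For $q=1$ it was developed by Shi et al. (2011) and Guo and Shi (2013). The closest work is Shi et al. (2019), who assume that $f_\rho\in\mathscr H_{\widetilde K}$, that $X$ is convex with Lipschitz boundary, and that $K\in\mathscr C^s(X\times X)$ is *admissible*, meaning that its sections are linearly independent. For $q=1$, their Theorem 1 gives the rate $m^{\epsilon-(d+2s')/(2d+2s')}$, where $s'=s$ if $s<1$ and $s'=\lfloor s\rfloor$ otherwise. For $q<1$ and $K\in\mathscr C^\infty$, their Theorem 3 trades an error bound of order at least $m^{-q}$ against a bound of order at least $m^{1-q}$ on $\|\mathbf c\|_0$. They leave open an effective analysis of global minimizers for $q<1$, and the analysis under a soft sparsity assumption.

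Siegel and Xu (2024) later found the sharp entropy of convex hulls of smoothly parameterized dictionaries. On regular domains, inserting their bound into Theorem 17 of Shi et al. (2019) replaces $s'$ by $s$, so we do not regard that exponent as new for $q=1$. For $q<1$, the same combination still requires $q>d/(d+s)$ and loses a factor $m^{1-q}$.

Nearly optimal rates for all $q$ are known for global minimizers with particular kernels, such as Gaussians of shrinking width (Lin et al., 2014). Minimax rates over $\ell_q$-hulls of finite dictionaries are due to Raskutti et al. (2011) and Wang et al. (2014). Pieper and Petrosyan (2022) prove finiteness and approximation properties of local minimizers for non-convex penalties on shallow networks.

Our hypothesis on $K$ concerns only its second variable. Let $\Pi$ be the space of polynomials on $\mathbb R^d$ of degree less than $s$, and let $D=\dim\Pi$.

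**Assumption 1** *There are $s,\kappa>0$ such that $|K|\le\kappa$ and the following holds. For every $x\in X$ and every closed cube $Q\subset[0,1]^d$ of side $h$, some $P\in\Pi$ satisfies $|K(x,t)-P(t)|\le\kappa h^s$ for all $t\in Q\cap X$.*

By Taylor's formula, this holds in the setting of Shi et al. (2019). It requires neither admissibility nor regularity of $X$.

In Section 2.1 we construct a starting point $\mathbf c^0$ from one convex program and $O(m^2)$ further arithmetic operations.

**Assumption 2** *The coefficient vector $\hat{\mathbf c}$ satisfies $\mathscr T_{\gamma,q}(\hat{\mathbf c})\le\mathscr T_{\gamma,q}(\mathbf c^0)$.*

This covers $\mathbf c^0$, every iterate of a descent method started there, and every global minimizer. All rates are expressed through

$$n_r=m^{\frac{rd}{2d+2rs}},\qquad\text{so that}\qquad m=n_r^{2/r+2s/d}\qquad(0<r\le1).$$

Throughout, $C$ denotes a constant that depends only on $d,s,q,\kappa,M$ and the fixed parameters in the hypotheses, such as $\|f_\rho\|_{\widetilde K}$. It never depends on $m$, $\gamma$ or the confidence level.

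**Theorem 1** *Suppose that Assumption 1 holds and $f_\rho\in\mathscr H_{\widetilde K}$. Let $0<q\le1$, $0<\delta<1$ and $\gamma=n_1^q/m$. With confidence $1-\delta$, every $\hat{\mathbf c}$ satisfying Assumption 2 obeys*

$$\|\pi f_{\hat{\mathbf c}}-f_\rho\|_\rho^2\le C\Big(m^{-\frac{d+2s}{2d+2s}}+\frac{\log(1/\delta)}m\Big). \tag{2}$$

*If $q<1$ and $\hat{\mathbf c}$ is also a local minimizer of (1), or if $\hat{\mathbf c}=\mathbf c^0$, then on the same event*

$$\|\hat{\mathbf c}\|_0\le C\big(m^{\frac d{2d+2s}}+\log(1/\delta)\big). \tag{3}$$

*If $q=1$, then on the same event the projection can be omitted:*

$$\|f_{\hat{\mathbf c}}-f_\rho\|_\rho^2\le C\Big(1+\frac{\log(1/\delta)}{n_1}\Big)^3m^{-\frac{d+2s}{2d+2s}}. \tag{4}$$

Bound (4) removes the $\epsilon$, the integer part, and the conditions of convexity and admissibility from Theorem 1 of Shi et al. (2019). The main gain is (2)–(3), which extend this rate to the whole non-convex range and bound the number of terms. For $\mathscr C^\infty$ kernels they give the error $m^{\epsilon-1}$ with $O(m^\epsilon)$ terms, for every $q<1$ and $\epsilon>0$.

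The next result treats soft sparsity and gives rates faster than (2).

**Theorem 2** *Let $X=[0,1]^d$, let $\rho_X$ be at least $b>0$ times Lebesgue measure, and let Assumption 1 hold with $s\ge d/2$. Suppose that $f_\rho=\sum_{j\ge1}a_jK_{t_j}$ with $t_j\in X$ and $\|\mathbf a\|_r\le A$, where $0<r\le1$. For $0<q\le1$, put $w=\max\{q,r\}$ and $\gamma=m^{q/2-1}n_w^{-qs/d}$. With confidence $1-\delta$, every global minimizer $\hat{\mathbf c}$ of (1) satisfies*

$$\|\pi f_{\hat{\mathbf c}}-f_\rho\|_\rho^2\le C\,\frac{n_w+\log(1/\delta)}m,$$

*and, if $q<1$, also $\|\hat{\mathbf c}\|_0\le C(n_w+\log(1/\delta))$.*

For the lower bounds, let $X=[0,1]^d$ and $M=1$. Denote by $\mathscr P_r$ the set of pairs $(K,\rho)$ such that $\rho_X$ is uniform, $\|K\|_{\mathscr C^s(X\times X)}\le1$, Assumption 1 holds with $\kappa=1$, and $f_\rho=\sum_ja_jK_{t_j}$ with $\|\mathbf a\|_r\le1$.

**Theorem 3** *For $s>0$ and $q,r\in(0,1]$, there is $c_0=c_0(d,s,q,r)>0$ with the following properties.*

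(i) *Every estimator $\hat f$, even one that knows $K$, satisfies $\sup_{\mathscr P_r}\mathbb E\|\hat f-f_\rho\|_\rho^2\ge c_0n_r/m$.*

(ii) *For each integer $\nu\ge1$, there is a pair in $\mathscr P_r$ such that $\|\pi f-f_\rho\|_\rho^2\ge c_0\nu^{1-2/r-2s/d}$ for every linear combination $f$ of $\nu$ sections of $K$.*

(iii) *For all large $m$, there is a pair in $\mathscr P_r$, with $f_\rho$ a single section $K_t$, such that with probability at least $1/2$,*

$$\|\pi f_{\hat{\mathbf c}}-f_\rho\|_\rho^2\ge c_0n_q/m$$

*for all $\gamma>0$ and all global minimizers $\hat{\mathbf c}$ of $\mathscr T_{\gamma,q}$.*

*For $r=1$, the pairs in (i) and (ii) can be chosen with $\|f_\rho\|_{\widetilde K}\le1$.*

By (i), the rate in Theorem 1 is minimax. By (ii), no expansion with $o(n_1)$ terms attains it over the whole class. For $s\ge d/2$, Theorems 2 and 3 show that optimally tuned $\ell_q$-regularization has worst-case risk of exact order $n_{\max\{q,r\}}/m$ on $\mathscr P_r$. For example, when $d=s=1$ and $r=1/2$, the penalty $q=1/2$ achieves $m^{-5/6}$, while $q=1$ cannot improve on $m^{-3/4}$.

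These optimality statements concern the worst case over kernels of a given smoothness; see Remark 16 for a fixed kernel. Theorem 2 is about global minimizers, and we do not claim an efficient algorithm for it.

Section 2 constructs $\mathbf c^0$ and sets up the error analysis. Section 3 bounds the capacity under an $\ell_q$-constraint. Sections 4 and 5 prove the error and sparsity bounds, and Section 6 proves Theorem 3.

## 2. Preliminaries

One consequence of Assumption 1 is used repeatedly. Suppose that $\mathbf v\in\mathbb R^m$ is supported on $J$ indices whose points $x_i$ lie in a cube of side $h$, and that $\sum_iv_iP(x_i)=0$ for all $P\in\Pi$. Subtracting the approximating polynomial from $K(x,\cdot)$ gives

$$\|f_{\mathbf v}\|_\infty^2\le\kappa^2h^{2s}\|\mathbf v\|_1^2\le J\kappa^2h^{2s}\|\mathbf v\|_2^2. \tag{5}$$

### 2.1. A starting point for ℓ_q-regularized kernel regression

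An $\ell_1$-solution may have many tiny coefficients, and hence a large $\ell_q$-norm. We remove them by an iterated rounding in the spirit of Beck and Fiala (1981).

The *pruning procedure* takes $\mathbf c\in\mathbb R^m$, $r\in(0,1]$ and a real $\nu\ge1$. Fix $\tau=\|\mathbf c\|_r\nu^{-1/r}$, divide $[0,1]^d$ into $\lceil\nu^{1/d}\rceil^d$ equal cubes, and assign each index $i$ to one cube containing $x_i$. Call $i$ *active* if $0<|c_i|<\tau$. While some cube has a set $I$ of $D+3$ active indices, do the following.

1. Choose $\mathbf v\ne0$, supported on $I$, that solves the $D+2$ linear equations
$$\sum_iv_iP(x_i)=0\ \ (P\in\Pi),\qquad\sum_iv_i\operatorname{sgn}(c_i)=0,\qquad\sum_iv_ic_i=0.$$
2. Change the sign of $\mathbf v$, if necessary, so that $\sum_j(f_{\mathbf c}(x_j)-y_j)f_{\mathbf v}(x_j)\le0$.
3. Replace $\mathbf c$ by $\mathbf c+\lambda\mathbf v$, where $\lambda>0$ is the smallest value at which an index of $I$ stops being active.

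If the residuals are stored, each round costs $O(m)$ operations.

**Lemma 4** *Under Assumption 1, the procedure stops after at most $m$ rounds. For $0<q\le r$, its output $\mathbf c'$ satisfies*

$$\|\mathbf c'\|_0\le C\nu,\qquad\|\mathbf c'\|_q^q\le C\nu^{1-q/r}\|\mathbf c\|_r^q,\qquad\mathscr E_{\mathbf z}(f_{\mathbf c'})\le\mathscr E_{\mathbf z}(f_{\mathbf c})+C\|\mathbf c\|_r^2\,\nu^{1-2/r-2s/d}.$$

The proof is in the Appendix. For $r=1$, the order $\nu^{-1-2s/d}$ is that of the sparse approximation theorem of Siegel and Xu (2024). Here it is reached deterministically, using only centres already present in $\mathbf c$.

**Definition 5** *For $n,R\ge1$, let $\mathbf c^L$ minimize $\mathscr T_{\gamma_1,1}$ with $\gamma_1=n/(Rm)$. Define $\mathbf c^0(n,R)$ by pruning $\mathbf c^L$ with $r=1$ and $\nu=n\max\{1,\|\mathbf c^L\|_1/R\}$. The point in Assumption 2 is $\mathbf c^0=\mathbf c^0(n_1,1)$.*

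Our results hold for all choices made in this construction.

### 2.2. Framework of error analysis

Write $\|f\|_m^2=\frac1m\sum_if(x_i)^2$, and define

$$\Delta_{\gamma,q}(\mathbf c)=\mathscr T_{\gamma,q}(\mathbf c)-\mathscr E_{\mathbf z}(f_\rho),\qquad N_{\gamma,q}=\max\Big\{1,\big(\gamma m^{1-q/2}\big)^{-\frac d{qs}}\Big\}.$$

We shall bound the error of every $\mathbf c$ in terms of $\Delta_{\gamma,q}(\mathbf c)+N_{\gamma,q}/m$, and the sparsity of every local minimizer in terms of $m$ times this quantity. It then suffices to find one vector with small $\Delta_{\gamma,q}$. The next lemma, also proved in the Appendix, is the first step. Part (b) uses a truncated form of the comparison function of Guo and Shi (2013).

**Lemma 6** *Let $u\ge1$.*

(a) *If $f$ depends on the sample only through $x_1,\dots,x_m$, then with confidence $1-e^{-u}$,*
$$\mathscr E_{\mathbf z}(f)-\mathscr E_{\mathbf z}(f_\rho)\le2\|f-f_\rho\|_m^2+2M^2u/m.$$

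(b) *Let $|K|\le\kappa$, $A\ge1$ and $\|g\|_\rho\le A$. With confidence $1-4e^{-u}$, there is $\mathbf c^*\in\mathbb R^m$ with $\|\mathbf c^*\|_1\le7A$ and*
$$\mathscr E_{\mathbf z}(f_{\mathbf c^*})-\mathscr E_{\mathbf z}(f_\rho)\le8\|L_Kg-f_\rho\|_\rho^2+CA^2u/m.$$

## 3. Capacity of the hypothesis space under ℓ_q-constraint

For a class $\mathscr F$ of functions, let $\mathscr N_2(\mathscr F,\epsilon)$ be the supremum, over all empirical measures $\mu$, of its $\epsilon$-covering number in $L^2_\mu$. Let

$$\mathscr B_q=\Big\{\sum_{i=1}^ka_iK_{t_i}:k\in\mathbb N,\ t_i\in X,\ \|\mathbf a\|_q\le1\Big\}.$$

**Theorem 7** *Under Assumption 1, for $0<q\le1$ and all $\epsilon>0$,*

$$\log\mathscr N_2(\mathscr B_q,\epsilon)\le C\epsilon^{-p},\qquad\frac1p=\frac1q-\frac12+\frac sd.$$

For $q=1$ this is the bound of Siegel and Xu (2024), here on an arbitrary compact set, and we follow their multiscale strategy. Shi et al. (2019) treat $q<1$ through the inclusion $\mathscr B_q\subset\mathscr B_1$, which gives up the gain $1/q-1$ in $1/p$.

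We need two lemmas. The first is essentially Theorem 1(i) of Wang et al. (2014). We include a short proof by random rounding, a variant of Maurey's argument.

**Lemma 8** *Let $\psi_1,\dots,\psi_N$ lie in the unit ball of a Hilbert space, and let $k>0$ be real. The set $\{\sum_jw_j\psi_j:\|\mathbf w\|_q\le1\}$ has a net of radius $\sqrt2\,k^{1/2-1/q}$ whose cardinality has logarithm at most $C\min\{k,N\}(1+|\log(k/N)|)$. For $k<1/2$, the net is $\{0\}$.*

**Proof** Put $h=k^{-1/q}$. Round each $w_j/h$ independently to a neighbouring integer $z_j$ with mean $w_j/h$. Then

$$\mathbb E\Big\|\sum_j(hz_j-w_j)\psi_j\Big\|^2\le\sum_jh\min\{|w_j|,h\}\le h^{2-q}=k^{1-2/q}.$$

Jensen's inequality gives $\mathbb E\sum_j|z_j|^q\le k$. Some outcome satisfies both bounds up to a factor $2$. Hence the points $h\sum_jz_j\psi_j$ with $\mathbf z\in\mathbb Z^N$ and $\sum_j|z_j|^q\le2k$ form a net of the stated radius.

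For every $\lambda>0$, their number is at most $e^{2k\lambda}S(\lambda)^N$, where $S(\lambda)=\sum_{z\in\mathbb Z}e^{-\lambda|z|^q}$. We have $S(\lambda)\le1+Ce^{-\lambda}$ for $\lambda\ge1$ and $S(\lambda)\le C\lambda^{-1/q}$ for $\lambda\le1$. Take $\lambda=1+\log(N/k)$ if $k\le N$, and $\lambda=N/k$ otherwise. ■

**Lemma 9** *For each $\ell\ge0$ there are $N_\ell=D2^{\ell d}$ functions $\psi_{\ell,j}$ with $\|\psi_{\ell,j}\|_\infty\le C2^{-\ell s}$, such that every $f\in\mathscr B_q$ has a uniformly convergent expansion*

$$f=\sum_{\ell\ge0}\sum_jw_{\ell,j}\psi_{\ell,j},\qquad\sum_j|w_{\ell,j}|^q\le D\ \text{ for each }\ell.$$

**Proof** Let $Q$ be a closed dyadic cube of side $2^{-\ell}$ that meets $X$. The restriction of $\Pi$ to $Q\cap X$ has dimension $D_Q\le D$. Choose points $t_{Q,1},\dots,t_{Q,D_Q}\in Q\cap X$ that maximize the absolute value of its interpolation determinant. By Cramer's rule, the Lagrange polynomials $b_{Q,j}$ satisfy $|b_{Q,j}|\le1$ on $Q\cap X$.

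Put $K_t^Q=\sum_jb_{Q,j}(t)K_{t_{Q,j}}$. Interpolation reproduces $\Pi$ on $Q\cap X$, so Assumption 1 gives

$$\|K_t-K_t^Q\|_\infty\le(1+D)\kappa2^{-\ell s},\qquad t\in Q\cap X.$$

At level $0$, set $\psi_{Q,j}=K_{t_{Q,j}}$. If $Q$ has parent $Q'$, set $\psi_{Q,j}=K_{t_{Q,j}}-K^{Q'}_{t_{Q,j}}$. These functions have the required norms. Since $t\mapsto K_t^{Q'}(x)$ belongs to $\Pi$,

$$K_t^Q-K_t^{Q'}=\sum_jb_{Q,j}(t)\psi_{Q,j},\qquad t\in Q\cap X.$$

Telescoping along a nested chain of cubes containing $t$ expands $K_t$ with at most $D$ coefficients per level, each of modulus at most $1$. The claim for $f\in\mathscr B_q$ follows from the subadditivity of $|\cdot|^q$. We add zero functions to reach the number $N_\ell$. ■

**Proof of Theorem 7** Fix an empirical measure. Put $\alpha=1/q-1/2$, and let $n=2^{Ld}$ for an integer $L\ge0$. Apply Lemma 8, after scaling, to level $\ell$ of Lemma 9 with

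$$k_\ell=\begin{cases}n\,2^{2s(L-\ell)/\alpha},&\ell\le L,\\ n\,2^{-s(\ell-L)/(2\alpha)},&\ell>L.\end{cases}$$

The radius at level $\ell$ is at most $C2^{-\ell s}k_\ell^{-\alpha}\le Cn^{-1/p}2^{-s|\ell-L|/2}$. All but finitely many of the nets equal $\{0\}$, and their sum is a net of $\mathscr B_q$ of radius $Cn^{-1/p}$.

Since $|\log(k_\ell/N_\ell)|\le C(1+|\ell-L|)$, the logarithm of its cardinality is at most

$$C\sum_{\ell\le L}N_\ell(1+L-\ell)+C\sum_{\ell>L}k_\ell(1+\ell-L)\le Cn.$$

For $\epsilon<\kappa$, choose the smallest $L$ for which $Cn^{-1/p}\le\epsilon$. For $\epsilon\ge\kappa$, one ball suffices. ■

## 4. Convergence analysis

Assumption 1 is in force throughout Sections 4 and 5.

### 4.1. A uniform bound for the total error

We use Proposition 6 of Wu et al. (2007), with variance exponent $1$.

**Lemma 10** *Let $\mathscr G$ be a class of functions of $z=(x,y)$ with $|g|\le V$ and $\mathbb Eg^2\le V\mathbb Eg$. Suppose that $\log\mathscr N_2(\mathscr G,\epsilon)\le(a/\epsilon)^p$ for all $\epsilon>0$, where $0<p<2$. For $u\ge1$, with confidence $1-e^{-u}$,*

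$$\mathbb Eg\le\frac2m\sum_{i=1}^mg(z_i)+C_p\Big(V^{\frac{2-p}{2+p}}(a^p/m)^{\frac2{2+p}}+\frac{Vu}m\Big),\qquad\forall g\in\mathscr G,$$

*where $C_p$ depends only on $p$.*

Let $\mathscr F$ consist of continuous functions bounded by $B\ge M$, with $\log\mathscr N_2(\mathscr F,\epsilon)\le(a/\epsilon)^p$. The functions $g=(f-y)^2-(f_\rho-y)^2$ have mean $\|f-f_\rho\|_\rho^2$, satisfy the moment conditions with $V=16B^2$, and are $4B$-Lipschitz in $f$. Thus, with confidence $1-e^{-u}$, all $f\in\mathscr F$ satisfy

$$\|f-f_\rho\|_\rho^2\le2\big(\mathscr E_{\mathbf z}(f)-\mathscr E_{\mathbf z}(f_\rho)\big)+\frac{CB^2}m\Big(\big(a^2m/B^2\big)^{\frac p{2+p}}+u\Big). \tag{6}$$

**Proposition 11** *Let $0<q\le1$, $\gamma>0$ and $u\ge1$. With confidence $1-e^{-u}$,*

$$\|\pi f_{\mathbf c}-f_\rho\|_\rho^2+\gamma\|\mathbf c\|_q^q\le2\Delta_{\gamma,q}(\mathbf c)+C\,\frac{N_{\gamma,q}+u}m,\qquad\forall\mathbf c\in\mathbb R^m.$$

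**Proof** Write $N=N_{\gamma,q}$ and $\theta=d/(d+qs)<1$. The exponent $p$ of Theorem 7 satisfies $p/(2+p)=q\theta/2$. For $j\ge0$, define $R_j$ by $R_j^q=2^jN/(m\gamma)$. Since $\gamma m^{1-q/2}\ge N^{-qs/d}$,

$$(R_j^2m)^{\frac p{2+p}}=\Big(\frac{2^jN}{\gamma m^{1-q/2}}\Big)^\theta\le2^{j\theta}N.$$

Projection does not increase covering numbers or $\mathscr E_{\mathbf z}$. Apply (6) to each class $\{\pi f:f\in R_j\mathscr B_q\}$, with $u+j+1$ in place of $u$. The failure probabilities sum to less than $e^{-u}$. Outside these events, $\|\mathbf c\|_q\le R_j$ implies

$$\|\pi f_{\mathbf c}-f_\rho\|_\rho^2\le2\big(\mathscr E_{\mathbf z}(f_{\mathbf c})-\mathscr E_{\mathbf z}(f_\rho)\big)+\frac Cm\big(2^{j\theta}N+j+1+u\big).$$

Because $\theta<1$ and $N\ge1$, the last term is at most $2^{j-1}N/m+C(N+u)/m$. For the smallest $j$ with $\|\mathbf c\|_q\le R_j$, we have $2^{j-1}N/m\le\gamma\|\mathbf c\|_q^q+N/m$. Adding $\gamma\|\mathbf c\|_q^q$ to both sides finishes the proof. ■

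### 4.2. Bounding the objective at the starting point

**Proposition 12** *Let $n,R\ge1$ satisfy $mR^2\le n^{2+2s/d}$. Suppose that, for a constant $A_0\ge1$, some $g$ has $\|g\|_\rho\le A_0R$ and $\|L_Kg-f_\rho\|_\rho^2\le A_0^2n/m$. Let $0<q\le1$, $\gamma=(n/R)^q/m$, $u\ge1$ and $E=n+R^2u$.*

*With confidence $1-6e^{-u}$, we have $\|\mathbf c^0(n,R)\|_0\le CE$, and every $\hat{\mathbf c}$ with $\mathscr T_{\gamma,q}(\hat{\mathbf c})\le\mathscr T_{\gamma,q}(\mathbf c^0(n,R))$ satisfies*

$$\Delta_{\gamma,q}(\hat{\mathbf c})\le\frac{CE}m,\qquad\|\pi f_{\hat{\mathbf c}}-f_\rho\|_\rho^2+\gamma\|\hat{\mathbf c}\|_q^q\le\frac{CE}m. \tag{7}$$

*Here $C$ does not depend on $n$ or $R$.*

**Proof** Both $N_{\gamma,q}$ and $N_{\gamma_1,1}$ equal $\max\{1,(R\sqrt m/n)^{d/s}\}$, which is at most $n$. Lemma 6(b) with $A=A_0R$ gives

$$\Delta_{\gamma_1,1}(\mathbf c^L)\le\Delta_{\gamma_1,1}(\mathbf c^*)\le CE/m.$$

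Proposition 11 for $(\gamma_1,1)$ then bounds the pruning parameter:

$$\nu=\max\{n,\,m\gamma_1\|\mathbf c^L\|_1\}\le CE.$$

By definition, $\nu\ge n$ and $\|\mathbf c^L\|_1\le R\nu/n$. By Lemma 4, the pruned vector has at most $C\nu$ non-zero entries, and its empirical error exceeds that of $\mathbf c^L$ by at most

$$C(R\nu/n)^2\nu^{-1-2s/d}\le C\nu R^2n^{-2-2s/d}\le C\nu/m.$$

Its penalty is at most $C\gamma\nu^{1-q}(R\nu/n)^q=C\nu/m$. This proves the first bound in (7). The second follows from Proposition 11 for $(\gamma,q)$. ■

### 4.3. Deriving the convergence rates

We first allow targets outside $\mathscr H_{\widetilde K}$, under the approximation condition used by Shi et al. (2019).

**Theorem 13** *Suppose that, for some $0<\beta\le1$ and $c_\beta>0$,*

$$\inf_g\big\{\|L_Kg-f_\rho\|_\rho^2+\lambda\|g\|_\rho^2\big\}\le c_\beta\lambda^\beta,\qquad\forall\lambda>0.$$

*For $0<q\le1$, put*

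$$\Theta=\min\Big\{\beta,\frac{\beta(d+2s)}{d+\beta(d+2s)}\Big\},\quad n=m^{1-\Theta},\quad R=m^{\frac{(1-\beta)\Theta}{2\beta}},\quad\gamma=\frac{(n/R)^q}m.$$

*With confidence $1-\delta$, every $\hat{\mathbf c}$ with $\mathscr T_{\gamma,q}(\hat{\mathbf c})\le\mathscr T_{\gamma,q}(\mathbf c^0(n,R))$ satisfies $\|\pi f_{\hat{\mathbf c}}-f_\rho\|_\rho^2\le C\log(8/\delta)\,m^{-\Theta}$.*

**Proof** Take $\lambda=m^{-\Theta/\beta}$. Then $\lambda^\beta=n/m$ and $\lambda^{\beta-1}=R^2=n/(m\lambda)$, so a function $g$ as in Proposition 12 exists. The definition of $\Theta$ gives $\lambda\ge n^{-1-2s/d}$ and $\lambda\ge1/m$. These inequalities say that $mR^2\le n^{2+2s/d}$ and $R^2\le n$. Apply (7) with $u=\log(8/\delta)$. ■

**Proof of the error bounds in Theorem 1** Write $f_\rho=L_Kg$. Proposition 12 applies with $n=n_1$, $R=1$ and $u=\log(8/\delta)$, and it gives (2).

For $q=1$, (7) also gives $\|\hat{\mathbf c}\|_1\le R'$, where $R'=CE/n_1\ge1$ is non-random. Apply (6) to $R'\mathscr B_1$ with $B=(M+\kappa)R'$ and $a=CR'$. Here $m^{p/(2+p)}=n_1$. Outside one more event of probability $e^{-u}$,

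$$\|f_{\hat{\mathbf c}}-f_\rho\|_\rho^2\le2\Delta_{\gamma,1}(\hat{\mathbf c})+C(E/n_1)^2E/m\le C(E/n_1)^3\,n_1/m.$$

This is (4). The total failure probability is at most $7e^{-u}<\delta$. ■

**Proof of the error bound in Theorem 2** Put $n=n_w$ and $u=\log(8/\delta)$. Note that $\|\mathbf a\|_w\le A$ and $N_{\gamma,q}=n$. We claim that, with confidence $1-e^{-u}$, there is a vector $\mathbf c$ depending only on $x_1,\dots,x_m$ such that

$$\|\mathbf c\|_w\le C,\qquad\|f_{\mathbf c}-f_\rho\|_\infty^2\le C(u+\log m)/m. \tag{8}$$

We use the norming set argument of Jetter et al. (1999). On the unit cube, $\|\nabla P\|_\infty\le C\|P\|_\infty$ for $P\in\Pi$. So there is an integer $J=J(d,s)$ with the following property: if one point $x_i$ is chosen in each of the $J^d$ equal subcubes of a cube $Q$, then $\sup_Q|P|\le2\max_i|P(x_i)|$ for all $P\in\Pi$. By the Hahn–Banach theorem, each $t\in Q$ then has weights $b_i(t)$ with $\sum_i|b_i(t)|\le2$ and $P(t)=\sum_ib_i(t)P(x_i)$ for all $P\in\Pi$.

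Let $k=\lfloor J^{-1}(bm/(u+\log m))^{1/d}\rfloor$. If $k=0$, then $\mathbf c=0$ satisfies (8). Otherwise, divide $X$ into $k^d$ equal cubes. Their $(Jk)^d\le m$ subcubes each have probability at least $(u+\log m)/m$. With confidence $1-e^{-u}$, they all contain a sample point, and Assumption 1 gives

$$\Big\|K_t-\sum_ib_i(t)K_{x_i}\Big\|_\infty\le3\kappa k^{-s},\qquad t\in X.$$

Set $c_i=\sum_ja_jb_i(t_j)$. Then $\|\mathbf c\|_w^w\le2J^dA^w$ and $\|f_{\mathbf c}-f_\rho\|_\infty\le3\kappa Ak^{-s}$. Since $k^{-2s}\le k^{-d}$, (8) follows.

As $\log m\le Cn$, Lemma 6(a) yields $\mathscr E_{\mathbf z}(f_{\mathbf c})-\mathscr E_{\mathbf z}(f_\rho)\le C(n+u)/m$. Prune $\mathbf c$ with exponent $w$ and $\nu=n$. By Lemma 4, the empirical error grows by at most $Cn^{1-2/w-2s/d}=Cn/m$, and the resulting penalty is at most $C\gamma n^{1-q/w}=Cn/m$. Hence every global minimizer has $\Delta_{\gamma,q}(\hat{\mathbf c})\le C(n+u)/m$. By Proposition 11, with confidence $1-3e^{-u}$,

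$$\|\pi f_{\hat{\mathbf c}}-f_\rho\|_\rho^2+\gamma\|\hat{\mathbf c}\|_q^q\le C(n_w+u)/m. \tag{9}$$
■

## 5. Sparsity analysis

Chen et al. (2010) and Shi et al. (2019) bound non-zero coefficients from below by applying the second order optimality condition to one coordinate. We apply it along a direction that annihilates $\Pi$. By (5), the loss has very little curvature in such a direction.

**Proposition 14** *Let $0<q<1$ and $\gamma>0$. For every sample, every local minimizer $\mathbf c$ of $\mathscr T_{\gamma,q}$ satisfies*

$$\|\mathbf c\|_0\le CN_{\gamma,q}+m\gamma\|\mathbf c\|_q^q.$$

**Proof** Put $N=N_{\gamma,q}$ and $\tau=(m\gamma)^{-1/q}$. At most $m\gamma\|\mathbf c\|_q^q$ coefficients exceed $\tau$ in modulus. Moreover,

$$\gamma\tau^{q-2}=(\gamma m^{1-q/2})^{2/q}\ge N^{-2s/d}.$$

Let $k$ be the smallest positive integer with $2(D+1)\kappa^2k^{-2s}<q(1-q)N^{-2s/d}$. Then $k^d\le CN$. Divide $[0,1]^d$ into $k^d$ equal cubes.

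Suppose that one cube contains the points $x_i$ of $D+1$ indices with $0<|c_i|\le\tau$. Choose a unit vector $\mathbf v$, supported on these indices, that annihilates $\Pi$. The function $\lambda\mapsto\mathscr T_{\gamma,q}(\mathbf c+\lambda\mathbf v)$ is smooth near $0$. By (5), its second derivative at $0$ is

$$2\|f_{\mathbf v}\|_m^2-\gamma q(1-q)\sum_{i:v_i\ne0}|c_i|^{q-2}v_i^2\le2(D+1)\kappa^2k^{-2s}-q(1-q)N^{-2s/d}<0.$$

This contradicts local minimality. So at most $Dk^d$ indices have $0<|c_i|\le\tau$. ■

**Proof of the sparsity bounds in Theorems 1 and 2** In Theorem 1, $N_{\gamma,q}=n_1$, and (7) gives $m\gamma\|\hat{\mathbf c}\|_q^q\le C(n_1+u)$. Proposition 14 yields (3) for local minimizers. The bound for $\mathbf c^0$ is part of Proposition 12. In Theorem 2, use $N_{\gamma,q}=n_w$ and (9) in the same way. ■

For $\mathscr C^\infty$ kernels, pruning is not needed. The following result covers the estimators in Theorem 3 of Shi et al. (2019), with a smaller value of $\gamma$.

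**Corollary 15** *Let Assumption 1 hold for every $s$, with $\kappa$ depending on $s$. Let $f_\rho\in\mathscr H_{\widetilde K}$, $0<q<1$, $\epsilon>0$ and $\gamma=m^{-2}$, and let $\mathbf c^1$ minimize $\mathscr T_{\gamma,1}$. With confidence $1-\delta$, every local minimizer $\hat{\mathbf c}$ of $\mathscr T_{\gamma,q}$ with $\mathscr T_{\gamma,q}(\hat{\mathbf c})\le\mathscr T_{\gamma,q}(\mathbf c^1)$ satisfies*

$$m\|\pi f_{\hat{\mathbf c}}-f_\rho\|_\rho^2+\|\hat{\mathbf c}\|_0\le C\big(m^\epsilon+\log(1/\delta)\big).$$

**Proof** Choose $s=s(d,q,\epsilon)$ so large that $N_{\gamma,1},N_{\gamma,q}\le m^\epsilon$. Put $u=\log(8/\delta)$ and $E=m^\epsilon+u$. Lemma 6(b) gives $\Delta_{\gamma,1}(\mathbf c^1)\le CE/m$, and Proposition 11 gives $\|\mathbf c^1\|_1\le CmE$. By Hölder's inequality,

$$\gamma\|\mathbf c^1\|_q^q\le m^{-2}m^{1-q}(CmE)^q\le CE/m.$$

Thus $\Delta_{\gamma,q}(\hat{\mathbf c})\le CE/m$. Now apply Propositions 11 and 14. ■

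## 6. Optimality analysis

All parts of Theorem 3 use one family of kernels. Let $k\in\mathbb N$ and $N=k^d$. Fix a smooth function $\varphi$, supported in $(0,1)^d$, with $0\le\varphi\le1$ and $\varphi=1$ on $[1/4,3/4]^d$. Let $\varphi_1,\dots,\varphi_N$ be its rescaled copies on the grid cubes of side $1/k$. Each $\varphi_j$ equals $1$ on a cube $U_j$ of volume $2^{-d}/N$. Pick $t_j\in U_j$.

Let $e_1,\dots,e_N$ be the functions $\prod_{i=1}^d\sqrt2\cos(\pi l_ix^{(i)})$ with $l\in\{1,\dots,k\}^d$. They are orthonormal and bounded by $2^{d/2}$. Define

$$K(x,t)=\sum_{j=1}^N\sigma_je_j(x)\varphi_j(t),\qquad0<\sigma_j\le\sigma:=aN^{-s/d}. \tag{10}$$

The $\varphi_j$ have disjoint supports, so the derivatives of $K$ of order $i$ are bounded by $C_iak^{i-s}$. Interpolating between consecutive orders gives $\|K\|_{\mathscr C^s}\le Ca$. Fix $a=a(d,s)\le1/2$ so small that $\|K\|_{\mathscr C^s}\le1$ and Assumption 1 holds with $\kappa=1/2$. We let $\rho_X$ be uniform and let $y\in\{-1,1\}$ have conditional mean $f_\rho(x)$.

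**Proof of Theorem 3(i) and (ii)** Take all $\sigma_j=\sigma$. For $\omega\in\{-1,1\}^N$, put

$$f_\omega=2^{-d}N^{-1/r}\sum_j\omega_jK_{t_j}=\mu\sum_j\omega_je_j,\qquad\mu=2^{-d}aN^{-1/r-s/d}.$$

Then $|f_\omega|\le1/2$, and $f_\rho=f_\omega$ gives a pair in $\mathscr P_r$. For $r=1$ we have $f_\omega=L_K(\sum_j\omega_j\mathbf 1_{U_j})$, so $\|f_\omega\|_{\widetilde K}\le1$.

For (i), we use Assouad's method (see Tsybakov, 2009). Let $k=\lceil n_r^{1/d}\rceil$, so that $\mu^2\le1/(16m)$. If $\omega$ and $\omega'$ differ in one sign, the Kullback–Leibler divergence between the laws of the sample is at most

$$m\int\frac{(f_\omega-f_{\omega'})^2}{1-f_{\omega'}^2}\,dx\le\frac{16}3m\mu^2\le\frac13.$$

By Pinsker's inequality, their total variation distance is below $1/2$. Under the uniform prior on $\omega$, every test for $\omega_j$ therefore errs with probability at least $1/4$. Apply this to the sign of $\langle\hat f,e_j\rangle$. By Bessel's inequality, the average risk is at least $N\mu^2/4\ge c_0n_r/m$.

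For (ii), let $k=\lceil(2\nu)^{1/d}\rceil$ and take $f_\rho=f_\omega$ for any $\omega$. Each $K_t$ is a multiple of a single $e_j$, so $f$ involves at most $\nu\le N/2$ of them. If $\|f\|_\infty\le1$, then $\pi f=f$ and the squared error is at least $N\mu^2/2$. Otherwise $|\pi f|\ge|f|/\|f\|_\infty$, whence

$$\|\pi f\|_\rho\ge\|f\|_\rho/\|f\|_\infty\ge(2^dN)^{-1/2}\ge2\|f_\rho\|_\rho.$$

The squared error is then at least $\|f_\rho\|_\rho^2=N\mu^2$. Since $N\le2^{d+1}\nu$, (ii) follows. ■

For (iii), we show that a parameter small enough to keep one weak section also admits many sections that only fit noise. Lower bounds for coordinate-separable penalties in finite sparse linear models were proved by Zhang et al. (2017).

**Proof of Theorem 3(iii)** Let $k=\lfloor(an_q/14)^{1/d}\rfloor$. As $m\to\infty$, we have $N\to\infty$ and $N^2/m\to0$. In (10), take $\sigma_1=\eta:=\sqrt{N/m}$ and $\sigma_j=\sigma$ for $j\ge2$. Since $N^{1+s/d}\le\sqrt m$, we have $\eta\le\sigma$ for large $m$. Let $f_\rho=K_{t_1}=\eta e_1$, with coefficient vector $\mathbf b^*=(\eta,0,\dots,0)$. Below, $|\cdot|$ is the Euclidean norm.

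*Step 1: a likely event.* Write $\mathbf e=(e_1,\dots,e_N)^T$ and

$$G=\frac1m\sum_i\mathbf e(x_i)\mathbf e(x_i)^T,\qquad V_i=(y_i-f_\rho(x_i))\mathbf e(x_i),\qquad\mathbf v=\frac1m\sum_iV_i.$$

The expected squared Frobenius norm of $G-I$ is at most $2^dN^2/m\to0$. The $V_i$ are centred, and their covariance $\Sigma$ satisfies $(1-2^d\eta^2)I\preceq\Sigma\preceq I$. Hence $\mathbb E\,m|\mathbf v|^2=(1-o(1))N$, and

$$\operatorname{Var}(m|\mathbf v|^2)\le\mathbb E|V_1|^4/m+2\operatorname{tr}\Sigma^2\le CN^2/m+2N=o(N^2).$$

Also $\mathbb Ev_1^2\le1/m=\eta^2/N$. Thus $|\mathbf v|/\eta\to1$ and $v_1/\eta\to0$ in probability. With probability tending to $1$, every $U_j$ contains a sample point and, with $\mathbf w=G^{-1}\mathbf v$,

$$0.9I\preceq G\preceq1.1I,\qquad0.9\eta\le|\mathbf w|\le1.1\eta,\qquad|w_1|\le0.1\eta.$$

We work on this event, which does not involve $\gamma$.

*Step 2: reduction to $N$ variables.* We have $f_{\mathbf c}=\sum_jb_je_j$ with $b_j=\sigma_j\sum_ic_i\varphi_j(x_i)$. It follows that $\sum_j|b_j/\sigma_j|^q\le\|\mathbf c\|_q^q$. Every $\mathbf b$ is attained with equality by using one sample point from each $U_j$. So the vector $\hat{\mathbf b}$ of a global minimizer minimizes

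$$F(\mathbf b)=|\mathbf b-\mathbf b^*-\mathbf w|_G^2+\gamma\sum_j|b_j/\sigma_j|^q,\qquad|\mathbf b|_G^2=\mathbf b^TG\mathbf b.$$

Now $F(\hat{\mathbf b})\le F(0)\le1.1(2.1\eta)^2\le5\eta^2$, which implies $|\hat{\mathbf b}|\le5\eta$. Hence $\|f_{\hat{\mathbf c}}\|_\infty\le5\cdot2^{d/2}N/\sqrt m\le1$ for large $m$. The projection then has no effect, and the squared error equals $|\hat{\mathbf b}-\mathbf b^*|^2$.

*Step 3: no parameter works.* Suppose that $|\hat{\mathbf b}-\mathbf b^*|\le0.1\eta$. Then $\hat b_1/\sigma_1\ge0.9$, so $F(\hat{\mathbf b})\le5\eta^2$ forces $\gamma\le6\eta^2$.

Compare $\hat{\mathbf b}$ with $\mathbf b'=(\hat b_1,w_2,\dots,w_N)$. The quadratic part of $F$ is at least $0.9(0.8\eta)^2$ at $\hat{\mathbf b}$ and at most $1.1(0.2\eta)^2$ at $\mathbf b'$. The penalties on the first coordinate cancel. From $F(\hat{\mathbf b})\le F(\mathbf b')$ and Hölder's inequality,

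$$\frac{\eta^2}2\le\gamma\sum_{j\ge2}\Big|\frac{w_j}\sigma\Big|^q\le6\eta^2N^{1-q/2}\Big(\frac{1.1\eta}\sigma\Big)^q=6\eta^2\Big(\frac{1.1}a\Big)^q\Big(\frac N{n_q}\Big)^{1+qs/d}\le\frac{6.6}{14}\eta^2.$$

This is a contradiction. The squared error therefore exceeds $\eta^2/100\ge c_0n_q/m$. ■

**Remark 16** *Admissible kernels.* The lower bounds persist under admissibility. Regard (10) as a kernel on $[0,2]^d\times[0,2]^d$, keep $\rho$, and add a small multiple of $\chi(x)e^{x\cdot t}$. Here $\chi$ is smooth, vanishes on $[0,1]^d$, and is not identically zero on $[0,2]^d$. No section changes on the support of $\rho_X$. If a combination of distinct sections vanishes, its trigonometric part vanishes on $[0,1]^d$, hence everywhere. Its exponential part then vanishes on an open set, so all coefficients are zero.

*A fixed kernel.* For non-integer $s$, one kernel gives the minimax lower bound for Theorem 1 for all large $m$. Let $\psi$ be a compactly supported orthonormal wavelet on $\mathbb R^d$ of class $\mathscr C^{\lceil s\rceil}$ (Daubechies, 1992). Keep those $\psi(2^\ell t-j)$ that are supported in $[0,1]^d$, and attach to them distinct cosine products $e_{\ell,j}$ with frequencies in $(2^\ell,2^{\ell+1}]^d$. Put

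$$K(x,t)=a\sum_\ell2^{-\ell s}\sum_je_{\ell,j}(x)\psi(2^\ell t-j).$$

The derivatives of order $i\le\lceil s\rceil$ of level $\ell$ are $O(a2^{\ell(i-s)})$, so $\|K\|_{\mathscr C^s}\le Ca$. The function $g=\sum_j\omega_j\psi(2^\ell\cdot-j)$ has $\|g\|_\rho\le1$ and $L_Kg=a2^{-\ell(s+d)}\sum_j\omega_je_{\ell,j}$, with a number of terms of order $2^{\ell d}$. For small $a$, the proof of (i) applies with the smallest $\ell$ such that $2^{\ell d}\ge n_1$.

## 7. Conclusion

For kernels of smoothness $s$ and targets in $\mathscr H_{\widetilde K}$, coefficient-based $\ell_q$-regularization attains the minimax rate for every $0<q\le1$. For $q<1$ it does so with the smallest possible order of terms, at every local minimizer below the pruned $\ell_1$-solution. Under soft sparsity, the exponent $q$ decides whether the algorithm is optimal. Our choice of $\gamma$ uses the smoothness $s$, and in Theorem 2 also the exponent $r$. Whether the faster rates of Theorem 2 can be reached in polynomial time remains open.

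## Appendix A.

### A.1. Proof of Lemma 4

We may assume that $\mathbf c\ne0$. Only active coordinates move, and each round deactivates at least one of them. So there are at most $m$ rounds.

Let $I_0$ be the initial set of active indices. At the start, at most $\nu$ coordinates have $|c_i|\ge\tau$, and

$$\sum_{i\in I_0}|c_i|\le\tau^{1-r}\|\mathbf c\|_r^r=\nu\tau.$$

No coordinate crosses zero, so the equation $\sum_iv_i\operatorname{sgn}(c_i)=0$ keeps this sum constant. Hence at most $\nu$ indices of $I_0$ end with modulus $\tau$. At most $(D+2)2^d\nu$ remain active. This proves $\|\mathbf c'\|_0\le C\nu$.

Coordinates in $I_0$ never exceed $\tau$ in modulus, so $\|\mathbf c'\|_r^r\le\|\mathbf c\|_r^r+C\nu\tau^r\le C\|\mathbf c\|_r^r$. Hölder's inequality on the support of $\mathbf c'$ gives the bound on $\|\mathbf c'\|_q^q$.

Finally, consider the potential

$$\Phi=\sum_{i\in I_0}\big(2\tau|c_i|-c_i^2\big).$$

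It is always non-negative, and initially it is at most $2\nu\tau^2$. By the last two equations in step 1, a round lowers $\Phi$ by exactly $\lambda^2\|\mathbf v\|_2^2$. By step 2 and (5), the same round raises the empirical error by at most

$$\lambda^2\|f_{\mathbf v}\|_m^2\le(D+3)\kappa^2\nu^{-2s/d}\lambda^2\|\mathbf v\|_2^2.$$

The total increase is therefore at most $2(D+3)\kappa^2\nu^{1-2s/d}\tau^2$, which is the stated bound. ■

### A.2. Proof of Lemma 6

(a) Put $h=f-f_\rho$ and $\xi_i=y_i-f_\rho(x_i)$. Then

$$\mathscr E_{\mathbf z}(f)-\mathscr E_{\mathbf z}(f_\rho)=\|h\|_m^2-\frac2m\sum_i\xi_ih(x_i).$$

Given the inputs, the $\xi_i$ are independent and centred, and each lies in an interval of length $2M$. By Hoeffding's inequality, with confidence $1-e^{-u}$,

$$-\frac2m\sum_i\xi_ih(x_i)\le2M\|h\|_m\sqrt{2u/m}\le\|h\|_m^2+2M^2u/m.$$

(b) If $u>m$, take $\mathbf c^*=0$. Otherwise, let $\bar g=g\,\mathbf 1\{|g|\le A\sqrt{m/u}\}$ and $c_i^*=\bar g(x_i)/m$. Then

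$$\|L_Kg-L_K\bar g\|_\infty\le\kappa A\sqrt{u/m}. \tag{11}$$

Put $W=f_{\mathbf c^*}-L_K\bar g$ and $\lambda=\sqrt{mu}/(2\kappa A)$. For fixed $j$, write $\lambda W(x_j)=\sum_i\zeta_i$, where

$$\zeta_i=\frac\lambda m\big(K(x_j,x_i)\bar g(x_i)-L_K\bar g(x_j)\big),\qquad|\zeta_i|\le1.$$

Given $x_j$, the $\zeta_i$ with $i\ne j$ are independent and centred, with variance at most $u/(4m)$. Since $e^v\le1+v+v^2$ on $[-1,1]$, we get $\mathbb E\cosh(\lambda W(x_j))\le e^{1+u/4}$.

The map $v\mapsto\cosh(\lambda\sqrt v)$ is convex on $[0,\infty)$, so also $\mathbb E\cosh(\lambda\|W\|_m)\le e^{1+u/4}$. By Markov's inequality, $\lambda\|W\|_m>3u$ has probability at most $2e^{1-11u/4}\le e^{-u}$. Thus, with confidence $1-e^{-u}$,

$$\|W\|_m\le6\kappa A\sqrt{u/m}. \tag{12}$$

The same computation, with $1$ in place of $K$ and $|\bar g|$ in place of $\bar g$, gives $\|\mathbf c^*\|_1\le A+6A\sqrt{u/m}\le7A$ with confidence $1-e^{-u}$.

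Next, $|L_Kg-f_\rho|\le\kappa A+M$, and $\mathbb Ee^\zeta\le e^{2\mathbb E\zeta}$ for any random variable $\zeta\in[0,1]$. Markov's inequality therefore gives, with confidence $1-e^{-u}$,

$$\|L_Kg-f_\rho\|_m^2\le2\|L_Kg-f_\rho\|_\rho^2+(\kappa A+M)^2u/m. \tag{13}$$

Together, (11)–(13) yield $\|f_{\mathbf c^*}-f_\rho\|_m^2\le4\|L_Kg-f_\rho\|_\rho^2+CA^2u/m$. Part (a) completes the proof. ■
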